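# Sharp Worst-Case Convergence Rates of ADMM With Two Dual Variables for Schatten-p Robust Matrix Completion

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zhang *et al.* established whole-sequence convergence, without a rate, for an alternating direction method of multipliers (ADMM) with two dual variables. This article determines the worst-case rate on their Schatten-$p$ plus $L_p$ completion model, for exact updates with a fixed ADMM penalty $\mu$ and data weight $\gamma$. Let $0<p<1$, $\mu\ge\gamma$, $n\ge6$, and $3\le r\le n$, and let the Schatten weight be less than one. We construct an instance of size at most $n$ whose global minimizers are isolated, have rank at most $r$, and contain no outliers. From almost every initial state near the corresponding fixed points, the error is asymptotic to a constant times $k^{-1/(2L-2)}$, where $L\ge2^{cnr}$. For rational $p$ and $\mu>4\gamma$, we prove an upper bound for outlier-free limits that matches up to the constant $c$, and the worst rate over all runs is $k^{-2^{-\Theta(n^2)}}$. For $p=1$ and $\mu>4\gamma$, the error is always $O(k^{-2^{-n-1}})$. The lower bound extends to a broad class of concave penalties when $\gamma$ is large enough.**

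***Index Terms*— Alternating direction method of multipliers (ADMM), convergence rate, Łojasiewicz exponent, lower bounds, matrix completion, Schatten-$p$ quasi-norm.**

## I. Introduction

Concave functions of singular values are widely used in place of the nuclear norm, because they shrink large singular values less. Zhang *et al.* [1] combine such a function with a nonconvex loss and solve the resulting model by an ADMM with two dual variables. The same splitting was used earlier for sparse demixing by Wen *et al.* [2]. The main theorem of [1] states that the iterates have finite length, assuming coercivity and the Kurdyka–Łojasiewicz (KŁ) property.

Three penalties are tested in [1]: $L_p$, the minimax concave penalty (MCP), and the smoothly clipped absolute deviation (SCAD). Only the first is coercive. We therefore ask what rate can be added to that theorem for the $L_p$ penalty. Earlier work bears on this question in two ways.

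1) *Fast rates.* For least squares with the vector $L_p$ penalty, every local minimizer has quadratic growth, which leads to linear convergence [3]. For matrix completion, an eventually linear rate is known under additional conditions [4]. Rates in terms of the KŁ exponent are available for descent methods [5], including a recent method for factorized Schatten-$p$ recovery [6]. Exponents of matrix factorization problems are computed in [7] and [8].

2) *Worst-case exponents.* Repeated squaring gives exponentially poor error bounds for polynomial systems [9] and linear matrix inequalities [10]. In the other direction, the effective gradient inequality of [11] gives an error bound with exponent $2^{-O(n^2)}$ for rank-constrained affine sets [12]. These results do not provide slow instances of Schatten-$p$ completion.

The obstacle is that the Schatten-$p$ penalty is nowhere flat. Along a curve of almost feasible low-rank matrices, the penalty normally varies at first or second order, which destroys the degeneracy. We overcome this by making the penalty itself enforce orthogonality constraints, under which all singular values are constant. Table I summarizes the results.

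**TABLE I.** Convergence of the iterates

| Source | Setting | Error after $k$ steps |
|---|---|---|
| [1] | coercive KŁ models | $o(1)$ |
| [3] | vector $L_p$, descent methods, limit a local minimizer | geometric |
| Theorem 1 | Schatten-$p$, $\lambda<1$, $\mu\ge\gamma$, constructed instance | $\asymp k^{-1/(2L-2)}$, $L\ge2^{cnr}$ |
| Theorem 2 | rational $p<1$, $\mu>4\gamma$, limit of rank $r$ with $s$ outliers | $O(k^{-2^{-C_p(nr+s+1)}})$ |
| Theorem 2 | $p=1$, $\mu>4\gamma$ | $O(k^{-2^{-n-1}})$ |

### A. Notations

We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_*$ for the nuclear norm, and $\sigma_i(X)$ for the singular values. SVD stands for singular value decomposition. The projection $P_\Omega$ keeps the entries in $\Omega$, and $\mathrm O(r)$ is the orthogonal group. The relation $u\asymp v$ means $u=O(v)$ and $v=O(u)$. Implied constants may depend on the instance and the run, except in exponents.

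### B. Contributions

1) We show that any solvable system prescribing inner products between rows of orthogonal matrices describes exactly the global minimizers of a completion instance, with the same order of degeneracy. This holds under Assumptions A1 and A2 below, for large enough $\gamma$.
2) We construct systems whose order is exponential in $nr$, and we compute the exact asymptotic rate of the ADMM near the resulting minimizers.
3) For $\mu>4\gamma$, we prove a matching upper bound for rational $p<1$ and a much better bound for $p=1$.

*Outline:* Section II gives the model and two preliminary facts. Section III proves the bounds, Section IV gives explicit instances, and Section V concludes.

## II. Problem Formulation

Let $D\in\mathbb R^{n\times n}$ be observed on $\Omega$, and put $f(X)=\sum_ih(\sigma_i(X))$. The modified robust matrix completion model of [1] minimizes

$$F(X,Y)=f(X)+\sum_{(i,j)\in\Omega}g(Y_{ij})+\frac\gamma2\|P_\Omega(X+Y-D)\|^2. \tag{1}$$

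The *$L_p$ model* has $h(u)=\lambda u^p$ and $g(y)=|y|^p$. With copies $Z=X$ and $E=Y$, the exact iteration of [1] is

$$\begin{aligned}
X^+&\in\operatorname{prox}_{f/\mu}(Z+\Lambda_1/\mu),\qquad Y^+\in\operatorname{prox}_{g/\mu}(E+\Lambda_2/\mu),\\
\Lambda_1^+&=\Lambda_1+\mu(Z^+-X^+)=-\gamma P_\Omega(Z^++E-D),\\
\Lambda_2^+&=\Lambda_2+\mu(E^+-Y^+)=-\gamma P_\Omega(Z^++E^+-D).
\end{aligned} \tag{2}$$

The last two lines determine $Z^+$ and $E^+$. Entries of $Y,E,\Lambda_2$ outside $\Omega$ affect nothing else and are omitted. The *state* is $(Z,E,\Lambda_1,\Lambda_2)$. We keep $\mu$ and $\gamma$ fixed, as they are in [1] once its continuation reaches $\mu=\gamma=10^6$.

The lower bound uses the following assumptions.

**A1:** The function $h:[0,\infty)\to[0,\infty)$ is continuous, concave, and nondecreasing, with $h(0)=0$. It is analytic near some $\sigma>0$, and $\beta=h'(\sigma)$ satisfies $0<\beta<h(\sigma)/\sigma$.

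**A2:** The function $g$ is lower semicontinuous, $g(0)=0$, and $g(y)>h(|y|)$ for $y\ne0$.

Since $h$ is nonnegative and smooth near $\sigma$, we can fix $\kappa>0$ such that

$$h(\max\{u,0\})\ge h(\sigma)+\beta(u-\sigma)-\frac\kappa2(u-\sigma)^2\qquad(u\in\mathbb R). \tag{3}$$

For $0<p<1$, the $L_p$ model satisfies A1 at every $\sigma$, and it satisfies A2 when $\lambda<1$. By scaling, its $\kappa$ can be taken proportional to $\sigma^{p-2}$, and hence arbitrarily small.

**Proposition 1:** Assume A1, A2, and $\mu>\kappa$. Near $\sigma+\beta/\mu$, the map $\operatorname{prox}_{h/\mu}$ is single-valued and analytic, with value $\sigma$ at that point. Both $\operatorname{prox}_{h/\mu}$ and $\operatorname{prox}_{g/\mu}$ equal $\{0\}$ on a neighborhood of $[-\beta/\mu,\beta/\mu]$.

*Proof:* By (3), the proximal objective for the argument $\sigma+\beta/\mu$ exceeds its value at $\sigma$ by at least $(\mu-\kappa)(u-\sigma)^2/2$. Minimizers for nearby arguments are therefore close to $\sigma$. Since $h''(\sigma)+\mu>0$, the implicit function theorem proves the first claim.

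For $u\le\sigma$, concavity gives $h(u)\ge uh(\sigma)/\sigma$. For $u\ge\sigma$, (3) gives $h(u)\ge\beta u-\kappa u^2/2$. Hence some $\beta'>\beta$ satisfies $h(u)+\mu u^2/2>\beta'u$ for all $u>0$. This proves the second claim for $h$, and A2 transfers it to $g$. ∎

By von Neumann's trace inequality, $\operatorname{prox}_{f/\mu}$ applies $\operatorname{prox}_{h/\mu}$ to the singular values in an SVD; see [1, Proposition 2].

We measure degeneracy as follows. A nonnegative function $\varphi$ on an analytic manifold has *order $L$* at a zero if, in some analytic coordinates $(s,y)\in\mathbb R\times\mathbb R^d$ centered there,

$$\varphi\asymp s^{2L}+\|y\|^2.$$

A system of equations has order $L$ at a solution if the sum of its squared residuals does. Such a solution is isolated.

A system *cuts out a submanifold regularly* at a point if it vanishes on the submanifold and the kernel of its differential is the tangent space. Its residual is then locally comparable to the distance from the submanifold.

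**Proposition 2:** Let $\mathcal N$ be an analytic submanifold, and let $\varphi\asymp\operatorname{dist}(\cdot,\mathcal N)^2$ near $z\in\mathcal N$. If $R$ is analytic and the restriction of $\|R\|^2$ to $\mathcal N$ has order $L$ at $z$, then $\varphi+\|R\|^2$ has order $L$ at $z$.

*Proof:* Extend the coordinates on $\mathcal N$ to $(s,y,y')$, with $\mathcal N=\{y'=0\}$. Since $R(s,y,y')=R(s,y,0)+O(\|y'\|)$, we have $\varphi+\|R\|^2\asymp\|y'\|^2+\|R(s,y,0)\|^2$. ∎

Thus, in computing an order, we may first eliminate equations that cut out a submanifold regularly.

## III. Main Convergence Results

The argument has five parts.

1) We encode systems of orthogonal matrices in (1) (Lemma 1).
2) We construct systems of large order (Lemmas 2 and 3).
3) We convert the order into a rate for (2) (Lemmas 4 and 5).
4) We deduce the lower bound (Theorem 1).
5) We prove the upper bounds (Proposition 3 and Theorem 2).

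An *$(m,r)$ frame system* has unknowns $O_1,\dots,O_{m-1}\in\mathrm O(r)$, with $O_0=I$. Each equation prescribes one entry of some $O_aO_b^T$ with $a\ne b$. Taking $b=0$ prescribes an entry of $O_a$.

Its *associated instance* has size $mr$ and is divided into $r\times r$ blocks. Put $t=\sigma/m$. Every diagonal block is observed, with $D_{aa}=(t+\beta/\gamma)I$. For each equation, the corresponding entry of block $(a,b)$ is observed and equals $t$ times the prescribed value.

Write $Z(O)=(tO_aO_b^T)_{a,b}$. The map $O\mapsto Z(O)$ embeds $\mathrm O(r)^{m-1}$ as a submanifold $\mathcal N$ of the manifold $\mathcal M$ of rank-$r$ matrices. On $\mathcal N$, all nonzero singular values equal $\sigma$. By the holomorphic functional calculus applied to $Z^TZ$, the restriction of $f$ to $\mathcal M$ is analytic near $\mathcal N$.

**Lemma 1:** Assume A1, A2, and $\gamma>2\kappa m$, and let the frame system be solvable.

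1) The global minimizers of $F$ are exactly the pairs $(Z(O),0)$ for which $O$ solves the system.
2) If the system has order $L$ at $O$, then $F(\cdot,0)-\min F$, restricted to $\mathcal M$, has order $L$ at $Z(O)$.
3) The restriction of $f-\beta\operatorname{tr}$ to $\mathcal M$ is critical at $Z(O)$, and its Hessian $H$ satisfies $\langle x,Hx\rangle\ge-2\kappa m\|P_\Omega x\|^2$.

*Proof:* The Rotfel'd inequality [13] states that $f(A+B)\le f(A)+f(B)$ for concave nondecreasing $h$ with $h(0)=0$. Adding the entries of $Y$ one at a time and using A2 gives $F(X+Y,0)<F(X,Y)$ for $Y\ne0$. It therefore suffices to consider $Y=0$.

Define $\varrho^2=\sum_a\|Z_{aa}-tI\|^2$ and

$$\varphi(Z)=f(Z)-rh(\sigma)-\beta(\operatorname{tr}Z-r\sigma)+\kappa m\varrho^2.$$

If $\Omega'$ is the part of $\Omega$ outside the diagonal blocks, then

$$F(Z,0)=\text{const}+\varphi(Z)+\Big(\frac\gamma2-\kappa m\Big)\varrho^2+\frac\gamma2\|P_{\Omega'}(Z-D)\|^2. \tag{4}$$

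Take an SVD $Z=U\Sigma V^T$. Put $C=\frac12(U+V)\Sigma^{1/2}$ and $\Delta=\frac12(U-V)\Sigma^{1/2}$, with block rows $C_a$ and $\Delta_a$. Then

$$Z=(C+\Delta)(C-\Delta)^T,\qquad \Sigma=C^TC+\Delta^T\Delta,\qquad \tfrac12(Z+Z^T)=CC^T-\Delta\Delta^T. \tag{5}$$

The function $S\mapsto\operatorname{tr}h(S)$ is monotone and concave on positive semidefinite matrices. Consequently,

$$f(Z)\ge\operatorname{tr}h\Big(\sum_aC_a^TC_a\Big)\ge\frac1m\sum_a\operatorname{tr}h(mC_aC_a^T). \tag{6}$$

Now $C_aC_a^T\succeq\frac12(Z_{aa}+Z_{aa}^T)$. Applying (3) to the eigenvalues of $\frac m2(Z_{aa}+Z_{aa}^T)$ gives $\varphi(Z)\ge\kappa m\varrho^2/2$ for every $Z$.

Clearly $\varphi=0$ on $\mathcal N$. Conversely, suppose $\varphi(Z)=0$. Then $\varrho=0$ and $f(Z)=rh(\sigma)$. Since $mC_aC_a^T=\sigma I+m\Delta_a\Delta_a^T$ and $\beta>0$, (6) forces $\Delta=0$. Thus $Z=CC^T$ with $C_aC_a^T=tI$, so the eigenvalues of $Z$ lie in $[0,\sigma]$ and sum to $r\sigma$.

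By A1, $h(u)>uh(\sigma)/\sigma$ for $0<u<\sigma$. Every eigenvalue is therefore $0$ or $\sigma$. Hence $Z$ is positive semidefinite of rank $r$ with diagonal blocks $tI$, which means $Z\in\mathcal N$. Part 1 follows from (4). Part 3 follows because $\varphi$ is minimized at $Z(O)$.

For $Z\in\mathcal M$ near $\mathcal N$, use the thin SVD, so that each $C_a$ is square. By (5), $\|C\|^2=\operatorname{tr}Z+\|\Delta\|^2$ and

$$\sum_a\|C_aC_a^T-tI\|^2\le(\varrho+\|\Delta\|^2)^2\le\tfrac32\varrho^2+3\|\Delta\|^4.$$

Applying (3) directly in (6) now yields

$$\varphi(Z)\ge\tfrac14\kappa m\varrho^2+\beta\|\Delta\|^2-\tfrac32\kappa m\|\Delta\|^4.$$

The quantity $\|\Delta\|^2=(\|Z\|_*-\operatorname{tr}Z)/2$ is small near $\mathcal N$. Replacing each $C_a$ by $\sqrt t$ times its orthogonal polar factor shows that $\operatorname{dist}(Z,\mathcal N)=O(\varrho+\|\Delta\|)$. Thus $\operatorname{dist}(Z,\mathcal N)^2=O(\varphi)$.

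The reverse estimate holds because $\varphi$ is smooth on $\mathcal M$ and minimized on $\mathcal N$. Also $\varrho=O(\operatorname{dist}(Z,\mathcal N))$. Proposition 2 and (4) prove part 2. ∎

We next construct systems of large order. One squaring per frame would give only $2^{\Omega(m)}$, so we need about $r^2$ successive squarings per frame.

A *matrix program of width $N$* has $N\times N$ unknowns $W_a$ and equations of the forms

$$P_\Theta(W_a)=0,\qquad P_\Theta(W_a-AW_bB)=0,\qquad W_a=W_bW_c. \tag{7}$$

Here the mask $\Theta$ and the matrices $A,B$ are fixed for each equation, and the unknowns in one equation are distinct. The next construction combines repeated squaring [9], [10] with an idea suggested by Strassen's degeneration of matrix multiplication [14]: one matrix product can carry quadratically many scalar products if the unwanted terms have higher order.

**Lemma 2:** Let $N\ge4$ be a power of four, and let $J\ge1$. There is a matrix program of width $N$ whose only real solution is zero and whose order there is $2^{JN^2/16}$. It has $J$ groups of 40 unknowns and at most $81J$ equations. Each equation involves at most two consecutive groups.

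*Proof:* *Step 1: A scalar system.* Consider

$$x_{l+1}=x_l^2+\rho_l(x)\quad(1\le l\le T),\qquad x_{T+1}:=0, \tag{8}$$

where $\rho_l$ is a sum of products $x_ax_b$ with $l<\max(a,b)\le T$. Backward induction shows that zero is the only solution.

The first $T-1$ equations regularly cut out a curve parametrized by $s=x_1$. On this curve, $x_{l+1}=x_l^2(1+O(s))$ for $l<T$, again by backward induction. Indeed, once all later variables are known to be $O(x_{l+1})$, we have $\rho_l=x_{l+1}O(s)$. The last residual is therefore $x_T^2\asymp s^{2^T}$, and (8) has order $2^T$.

*Step 2: One matrix product.* Write $N=4\ell^2$ and index rows and columns by $(\mathbb Z/2\ell\mathbb Z)^2$. Let $\mathcal I=\{0,\dots,\ell-1\}^2$, and require $W$ to vanish outside $\mathcal I\times\mathcal I$. Define

$$W'_{i,k}=W_{i,i+k},\qquad W''_{k,j}=W_{j-k,j},\qquad Q=W'W''.$$

Sums of two elements of $\mathcal I$ do not wrap around. For $i,j\in\mathcal I$, it follows that

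$$Q_{ij}=W_{ij}^2+\sum_{d\ne0}W_{i,j+d}W_{i-d,j}, \tag{9}$$

where $d\in\mathbb Z^2$ satisfies $j+d\in\mathcal I$ and $i-d\in\mathcal I$. Order the pairs $(i,j)$ lexicographically. Either $d$ or $-d$ is lexicographically positive, so every term in the sum contains an entry later than $W_{ij}$.

Take $J$ copies of this construction. For $i,j\in\mathcal I$, equate $Q_{ij}$ to the entry following $W_{ij}$, continuing from each copy into the next, and equate the very last one to zero. This takes three equations of type (7) per copy: one for successors within rows, one for successors in the next row, and one for the last entry. By (9), we obtain (8) with $T=J\ell^4=JN^2/16$.

*Step 3: Producing $W'$ and $W''$.* Call $W\mapsto AWB$ and entrywise multiplication by a fixed sign matrix *gates*. A gate needs one new unknown and at most two equations of type (7).

Identify each index with its string of binary digits, and let $\oplus$ denote bitwise addition. Let $\mathsf H_{vw}=N^{-1/2}(-1)^{v\cdot w}$ be the Walsh–Hadamard matrix. For any map $\pi$ of the index set to itself, put $S_{uw}=(-1)^{\pi(u)\cdot w}$. Orthogonality of characters gives

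$$\big(((W\mathsf H)\circ S)\mathsf H\big)_{u,v}=W_{u,v\oplus\pi(u)},$$

where $\circ$ is the entrywise product. This operation takes three gates, as does its analog with rows and columns exchanged.

The three substitutions $j_1\leftarrow j_1\oplus i_2$, $i_2\leftarrow i_2\oplus j_1$, and $j_1\leftarrow j_1\oplus i_2$ exchange $i_2$ and $j_1$. Nine gates therefore implement the involution

$$\mathcal R(W)_{(i_1,j_1),(i_2,j_2)}=W_{(i_1,i_2),(j_1,j_2)}.$$

Both $\mathcal R(W')$ and $\mathcal R(W'')$ are obtained from $\mathcal R(W)$ by permuting rows and columns. Hence each of $W'$ and $W''$ takes 19 gates. Together with $W$ and $Q$, this gives 40 unknowns and at most $1+76+1+3=81$ equations per copy.

The support, gate, and product equations successively express all other entries as polynomials in the $T$ free entries. They cut out this graph regularly, so Proposition 2 completes the proof. ∎

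**Lemma 3:** For $J\ge1$, there are solvable frame systems with the following parameters and with order $L$ at every solution:

1) $r=3$, $m=J+1$, and $L=2^J$;
2) $r=480N$, $m\le300J$, and $L=2^{JN^2/16}$, for any power of four $N\ge4$.

*Proof:* *Part 1.* Choose orthonormal bases $(a_j,b_j,c_j)$ of $\mathbb R^3$, for $1\le j\le J$, such that the last is the standard basis and

$$a_{j+1}=\frac{a_j+c_j}{\sqrt2},\qquad b_{j+1}=\frac{a_j-c_j}{\sqrt2},\qquad c_{j+1}=b_j.$$

Prescribe the third row of $O_j$ to be $c_j$. This regularly cuts out two circles, on each of which the first row is $w_j=\cos\theta_j\,a_j+\sin\theta_j\,b_j$. Also prescribe $\langle w_j,w_{j+1}\rangle=1/\sqrt2$ for $j<J$, and $(O_J)_{11}=1$. These equations read

$$\cos\theta_j(\cos\theta_{j+1}+\sin\theta_{j+1})=1,\qquad\cos\theta_J=1.$$

They force all angles to vanish. Locally, the first $J-1$ equations regularly cut out a curve on which $\theta_{j+1}\sim\theta_j^2/2$. The last residual is comparable to $\theta_1^{2^J}$, as required.

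*Part 2.* We first turn the program of Lemma 2 into a system of products between *row nodes*, of size $N\times N'$, and *column nodes*, of size $N'\times N$, where $N'=160N$.

Color the unknowns with 80 colors, using two alternating sets of 40 for consecutive groups. The unknowns in one equation then have distinct colors. Divide the $N'$ inner coordinates into one slot of length $2N$ per color.

For each unknown $W_a$, take a column node containing $\binom{I}{W_a}$ in its slot and zeros elsewhere. An equation $P_\Theta(W_a)=0$ prescribes entries of this node. Each other equation gets a row node with free blocks $K_i$ and zeros in the unused slots.

- For $P_\Theta(W_a-AW_bB)=0$, put $(K_1,-I)$ and $(K_2,-A)$ in the slots of $W_a$ and $W_b$. Requiring zero products with their column nodes gives $K_1=W_a$ and $K_2=AW_b$. The product with a constant column node is $K_1-K_2B$, which we require to vanish on $\Theta$.
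- For $W_a=W_bW_c$, put $(K_1,-I)$, $(K_2,-I)$, and $(K_3,K_4)$ in the three slots. As before, enforce $K_1=W_a$ and $K_2=W_b$. Two constant column nodes enforce $K_3=-K_1$ and $K_4=K_2$. The product with the column node of $W_c$ is then $W_bW_c-W_a$, which we require to vanish.

The prescribed constant blocks and the equations defining the $K_i$ regularly cut out an affine space parametrized by the $W_a$. The node system therefore has a unique solution, of the same order as the program. It has at most $(40+3\cdot81)J$ nodes.

Transpose the column nodes, pad all nodes with prescribed zero rows to size $N'\times N'$, and rescale so that their operator norms at the solution are less than one. Represent a row node $U$ and a transposed column node $V$ by orthogonal matrices of the forms

$$\begin{pmatrix}U&S&0\\T&R&0\\0&0&I\end{pmatrix},\qquad\begin{pmatrix}V&0&S'\\T'&0&R'\\0&I&0\end{pmatrix}, \tag{10}$$

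with $S,S'$ lower triangular and $T,T'$ upper triangular. These forms are imposed by prescribing entries. The first matrix times the transpose of the second has upper left block $UV^T$, so every node equation becomes a frame equation.

A contraction $U$ is the upper left block of an orthogonal matrix of twice its size, and QR factorizations make the two off-diagonal blocks triangular. The frame system is thus solvable. At every solution, the upper left blocks form the unique node solution. In particular, $SS^T=I-UU^T$ and $T^TT=I-U^TU$ are invertible.

Prescribing the last block row in (10) regularly cuts out a copy of $\mathrm O(2N')$. On this copy, consider the entries of $U$, the strictly upper entries of $S$, and the strictly lower entries of $T$. Their number equals $\dim\mathrm O(2N')$. If their differentials vanish on a tangent vector, then $S^{-1}dS$ and $dT\,T^{-1}$ are triangular and skew-symmetric, hence zero. Differentiating $UT^T+SR^T=0$ then gives $dR=0$.

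These entries are therefore local coordinates, and the same holds for $V$. Thus (10) regularly cuts out a manifold parametrized by the nodes, and Proposition 2 preserves the order. ∎

For the next two lemmas, assume A1, A2, and

$$\mu\ge\gamma\ge750\kappa m. \tag{11}$$

Fix a solution $O$ of order $L\ge2$, and put $Z_*=Z(O)$. We abbreviate $F(\cdot,0)|_{\mathcal M}$ to $F$ and write $P_X$ for the projection onto the tangent space of $\mathcal M$ at $X$.

Up to a constant, $F=f-\beta\operatorname{tr}+\frac\gamma2\|P_\Omega(\cdot-Z_*)\|^2$. Its Hessian at $Z_*$ is thus $H+\gamma P_{Z_*}P_\Omega$. By Lemma 1, the kernel is spanned by one unit vector $v$. The three nonconstant terms of (4) are nonnegative, so

$$P_\Omega v=0,\qquad Hv=0. \tag{12}$$

The singular values of $Z_*+\beta I/\mu$ are $\sigma+\beta/\mu$ and $\beta/\mu$. By Proposition 1, $\xi_*=(Z_*,0,\beta I,\beta I)$ is a fixed point of (2). By the same proposition and the functional calculus, the iteration near $\xi_*$ is a single-valued analytic map $\mathcal T$, with $Y^+=0$, $X^+\in\mathcal M$, and

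$$\operatorname{grad}f(X^+)=P_{X^+}\big(\Lambda_1+\mu(Z-X^+)\big). \tag{13}$$

**Lemma 4:** The derivative $\mathcal T'(\xi_*)$ fixes $(v,0,0,0)$ and preserves the inner product with this vector. Its restriction to the orthogonal complement has spectral radius less than one.

*Proof:* Let $z,e,\omega_1,\omega_2,x$ be the variations of $Z,E,\Lambda_1/\mu,\Lambda_2/\mu,X^+$, and put $\alpha=\gamma/\mu\le1$. Then $x$ is tangent to $\mathcal M$, and

$$\begin{aligned}
Hx&=\mu P_{Z_*}(z+\omega_1-x),\\
\omega_1^+&=\omega_1+z^+-x=-\alpha P_\Omega(z^++e),\\
\omega_2^+&=\omega_2+e^+=-\alpha P_\Omega(z^++e^+).
\end{aligned}$$

By Lemma 1 and (11), $H+\mu I$ is invertible. By (12), $(v,0,0,0)$ is fixed. Taking inner products of the first two lines with $v$ gives $\langle v,z^+\rangle=\langle v,x-\omega_1\rangle=\langle v,z\rangle$.

Consider a complex eigenvector with eigenvalue $\zeta$, where $|\zeta|\ge1$. Put $\delta=1-1/\zeta$, so that $|\delta|^2\le2\operatorname{Re}\delta$. From now on $z,e,\omega_1,\omega_2$ denote the updated values. The old values are $1-\delta$ times these. Eliminating $e$ and $\omega_2$ gives

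$$\omega_1=-\alpha qP_\Omega z,\qquad x=z-\delta\omega_1,\qquad Hx=\mu P_{Z_*}(\omega_1-\delta z),\qquad q=\frac{1+\alpha\delta^2}{1+\alpha\delta}.$$

With $u=\operatorname{Re}\delta$, we have

$$\operatorname{Re}[(1+\alpha\delta^2)(1+\alpha\bar\delta)]\ge1+\alpha(2u^2-u)\ge\tfrac78.$$

Since $|1+\alpha\delta|\le3$, this gives $\operatorname{Re}q\ge7/72$. Also $|\alpha\delta q|\le|1+\alpha\delta^2|\le5$, so $\|P_\Omega x\|\le6\|P_\Omega z\|$. Part 3 of Lemma 1 yields

$$\begin{aligned}
72\kappa m\|P_\Omega z\|^2&\ge-\langle x,Hx\rangle\\
&=\mu u(\|z\|^2+\|\omega_1\|^2)+\gamma(1+|\delta|^2)\operatorname{Re}q\,\|P_\Omega z\|^2.
\end{aligned}$$

By (11), $7\gamma/72>72\kappa m$. Hence $P_\Omega z=0$, which gives $e=\omega_1=\omega_2=0$. Since $z\ne0$, we also get $u=0$, and thus $\delta=0$. Then $x=z$ and $Hz=0$, so $z$ is a multiple of $v$. No such eigenvector lies in the orthogonal complement. ∎

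The next proof is a direct version of the center manifold reduction [15].

**Lemma 5:** There is $C>0$ such that, for almost every initial state near $\xi_*$,

$$\|Z_k-Z_*\|\sim Ck^{-1/(2L-2)},\qquad\|Z_k-X_k\|+\|E_k-Y_k\|=O(\|Z_k-Z_*\|^{2L}).$$

*Proof:* Use coordinates $(s,y)$ centered at $\xi_*$, with $s=\langle v,Z-Z_*\rangle$ and $y$ in the orthogonal complement. By Lemma 4, the linear part of $\mathcal T=(\mathcal T_1,\mathcal T_2)$ is $(s,By)$. In a suitable norm $|\cdot|$, the operator $B$ has norm less than some $\theta<1$.

*Step 1: An almost invariant curve.* There is a polynomial $\psi(s)=O(s^2)$ such that

$$\mathcal T_2(s,\psi(s))-\psi(\mathcal T_1(s,\psi(s)))=O(|s|^{2L+1}).$$

Indeed, adding $cs^j$ to $\psi$ changes the left side by $(B-I)cs^j+O(|s|^{j+1})$, and $B-I$ is invertible. The Taylor coefficients can thus be removed one at a time.

Put $\phi(s)=\mathcal T_1(s,\psi(s))-s$ and $\varepsilon=|\phi(s)|+s^{2L}$. In one step from $(s,\psi(s))$, we have $Z^+-Z=\phi v+O(|s|\varepsilon)$, and the other state increments are $O(|s|\varepsilon)$. By (2), $Z^+-X^+$, $E^+$, and $E$ are also $O(|s|\varepsilon)$.

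Write $X(s)=X^+=Z_*+sv+O(s^2)$. The argument of the projection in (13) equals $\Lambda_1^+-\mu(Z^+-Z)$. Therefore

$$\operatorname{grad}F(X(s))=-\mu\phi(s)v+O(|s|\varepsilon). \tag{14}$$

Since $F-\min F$ has order $L$, the Morse lemma with a parameter gives coordinates $(u,\eta)$ in which it equals $u^{2L}+\|\eta\|^2$. The vector $v$ is tangent to the $u$-axis. Along $X(s)$, we thus have $u=c_1s+O(s^2)$ with $c_1\ne0$, and $\eta'=O(s)$. Moreover, (14) gives $\eta=O(\varepsilon)$.

Computing $\frac d{ds}F(X(s))$ from (14) and in these coordinates yields

$$-\mu\phi(s)=2Lc_1^{2L}s^{2L-1}+O(s^{2L}+|s||\phi(s)|).$$

Hence $\phi(s)=-bs^{2L-1}+O(s^{2L})$ with $b>0$.

*Step 2: Slow orbits.* Put $w=y-\psi(s)$. Near the origin,

$$|w^+|\le\theta|w|+O(|s|^{2L+1}),\qquad s^+=s-bs^{2L-1}+O(s^{2L}+|w|). \tag{15}$$

For small $s_0$, (15) shows that $\mathcal K=\{0<|s|<s_0,\ |w|\le s^{2L}\}$ is forward invariant and that $|s_k|$ decreases to zero in it. Furthermore,

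$$s_{k+1}^{2-2L}-s_k^{2-2L}\longrightarrow(2L-2)b.$$

Since $\|Z_k-Z_*\|\sim|s_k|$, the first estimate holds for every orbit entering $\mathcal K$. On $\mathcal K$ we also have $y^+-y=O(s^{2L})$. This bounds the multiplier increments and proves the second estimate.

*Step 3: The remaining orbits.* Near the origin and outside $\mathcal K$, we have $s^{2L}\le|w|$. There (15) gives

$$|w^+|\le\theta_1|w|,\qquad|s^+-s|=O(|w|^{1-1/(2L)}),\qquad\theta_1=(1+\theta)/2.$$

Orbits starting sufficiently close to the origin therefore stay in any prescribed neighborhood. If such an orbit never enters $\mathcal K$, then $s_k=O(\theta_2^k)$, where $\theta_2=\theta_1^{1/(2L)}$.

Choose the neighborhood so that the nonlinear part of $\mathcal T$ has Lipschitz constant $\epsilon$ in the norm $\max(|s|,|y|)$, with $1-\epsilon>\max(\theta+\epsilon,\theta_2)$. For two orbits, the relation $|y-y'|\le|s-s'|$ is then preserved, and each step multiplies $|s-s'|$ by at least $1-\epsilon$.

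Two distinct orbits with the same initial $y$ thus cannot both avoid $\mathcal K$. By Fubini's theorem, the exceptional initial states have measure zero. ∎

**Theorem 1 (Lower Bound at Global Minimizers):** There is an absolute constant $c>0$ with the following property. Assume A1 and A2, and let $n\ge6$, $3\le r\le n$, and $\mu\ge\gamma\ge250\kappa n$. Then there are an integer $L\ge2^{cnr}$ and an instance of (1) of size at most $n$ such that the following hold.

1) The set of global minimizers is finite and nonempty. Each has the form $(Z_*,0)$ with $\operatorname{rank}Z_*\le r$.
2) For each of them and almost every initial state near $(Z_*,0,\beta I,\beta I)$, iteration (2) satisfies $\|Z_k-Z_*\|\sim Ck^{-1/(2L-2)}$ with $C>0$.
3) Along these runs, $\|Z_k-X_k\|+\|E_k-Y_k\|=o(1/k)$.

For the $L_p$ model with $0<p<1$ and $0<\lambda<1$, such an instance exists for all $\mu\ge\gamma>0$.

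*Proof:* Put $C_1=300\cdot480$. If $r\ge4C_1$, let $N$ be the largest power of four not exceeding $r/C_1$, and let $J=\lfloor n/(C_1N)\rfloor\ge1$. Part 2 of Lemma 3 gives size at most $n$, rank at most $r$, and

$$\log_2L=JN^2/16\ge nr/(128C_1^2).$$

If $r<4C_1$, use part 1 with $J=\lfloor n/3\rfloor-1\ge n/8\ge nr/(32C_1)$.

In both cases $m\le n/3$, so (11) holds. The solution set of the frame system is compact and discrete, hence finite. Lemmas 1 and 5 give the three claims. For the $L_p$ model, choose $\sigma$ so large that $250\kappa n\le\gamma$. ∎

*Remark 1:* The mask does not depend on the penalty, and the data depend on it only through $t$ and $\beta/\gamma$. Assumption A1 also holds for the logarithmic penalty and for MCP and SCAD, with $\sigma$ in their curved parts. It fails for the nuclear norm.

*Remark 2:* The stopping test of [1] uses the constraint residuals in part 3. Along these runs, they are of order at most the $2L$th power of the true error.

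We now turn to upper bounds, and $F$ again denotes (1). Write $x_k=(X_k,Y_k)$ and $z_k=(Z_k,E_k)$. Let $G_k$ be the Fréchet subgradient of $F$ at $x_k$ obtained from the optimality conditions of the two proximal steps. The next proposition combines the potential function argument of [1] and [2] with the rate argument of [5].

**Proposition 3:** Consider the $L_p$ model with $0<p\le1$, $\lambda>0$, and $\mu>4\gamma$. Then $(x_k)$ is bounded, $G_k\to0$, and $F(x_k)$ has a limit $F_\infty$. Suppose that, for some $R>2$ and $c'>0$ and all large $k$,

$$\|G_k\|\ge c'|F(x_k)-F_\infty|^{1-1/R}. \tag{16}$$

Then all variables converge with error $O(k^{-1/(R-2)})$.

*Proof:* Let $q$ be the quadratic term of (1), let $\Lambda=(\Lambda_1,\Lambda_2)$, and put $d_k=\|z_k-z_{k-1}\|$. The augmented Lagrangian is

$$\mathcal L_k=F(x_k)-q(x_k)+q(z_k)+\langle\Lambda_k,z_k-x_k\rangle+\tfrac\mu2\|z_k-x_k\|^2.$$

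For $k\ge1$, (2) gives $\|\Lambda_{k+1}-\Lambda_k\|^2\le4\gamma^2(d_{k+1}^2+d_k^2)$. The primal steps decrease $\mathcal L$ by at least $\mu d_{k+1}^2/2$, and the dual step increases it by $\|\Lambda_{k+1}-\Lambda_k\|^2/\mu$. Thus $\Phi_k=\mathcal L_k+4\gamma^2d_k^2/\mu$ satisfies

$$\Phi_k-\Phi_{k+1}\ge(\mu/2-8\gamma^2/\mu)d_{k+1}^2. \tag{17}$$

The gradient of $q$ is $2\gamma$-Lipschitz, and $\|\Lambda_k+\nabla q(z_k)\|\le\gamma d_k$. Expanding $q$ at $z_k$ gives

$$\mathcal L_k-F(x_k)\ge\tfrac\mu4\|z_k-x_k\|^2-\gamma d_k\|z_k-x_k\|\ge-\gamma^2d_k^2/\mu.$$

Also $z_k-x_k=(\Lambda_k-\Lambda_{k-1})/\mu$ and $G_k=\Lambda_k-\mu(z_k-z_{k-1})+\nabla q(x_k)$. Hence

$$0\le\Phi_k-F(x_k)=O(d_k^2+d_{k-1}^2),\qquad\|G_k\|=O(d_k+d_{k-1}). \tag{18}$$

Since $F$ is nonnegative and coercive, the first claims follow.

Put $e_k=\Phi_k-F_\infty\ge0$. If $e_k$ reaches zero, the run is eventually constant. Otherwise, (16)–(18) give $e_k^{2-2/R}=O(e_{k-2}-e_k)$. Treating the cases $e_{k-2}\le2e_k$ and $e_{k-2}>2e_k$ separately shows that $e_k^{2/R-1}-e_{k-2}^{2/R-1}$ is bounded below by a positive constant. Thus $e_k=O(k^{-R/(R-2)})$.

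By (17) and the Cauchy–Schwarz inequality,

$$\sum_{k<j\le2k}d_j=O(\sqrt{ke_k})=O(k^{-1/(R-2)}).$$

Summing over dyadic intervals gives the rate for $z_k$, and (2) gives it for the other variables. ∎

**Theorem 2 (Upper Bounds for Every Run):** Consider the $L_p$ model of size $n$ with $\lambda>0$ and $\mu>4\gamma$.

1) If $p=a/b$ with integers $0<a<b$, every run converges. If its limit has $\operatorname{rank}X=r$ and $s$ nonzero entries in $Y$, the error is $O(k^{-1/R})$, where $R=(6b+9)^{5nr+s+1}$.
2) If $p=1$, every run converges with error $O(k^{-1/(2^{n+1}-2)})$.

*Proof:* *Part 1.* We use the following theorem of D'Acunto and Kurdyka [11]. If $P$ is a real polynomial in $\nu$ variables of degree at most $d$, where $d\ge2$, then near any point $w_0$ there is $c'>0$ such that

$$\|\nabla P(w)\|\ge c'|P(w)-P(w_0)|^{1-1/(d(3d-3)^{\nu-1})}. \tag{19}$$

Group the iterations by the rank $r$ of $X_k$ and the sign pattern of $Y_k$, which has $s$ nonzero entries. Consider an infinite group. If $r=s=0$, then (16) is trivial on it. Otherwise, write

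$$X=U\operatorname{diag}(\tau_i^b)V^T,\qquad U^TU=V^TV=I_r,\qquad Y_{ij}=\pm\upsilon_{ij}^b,$$

with $\tau_i>0$ and with $\upsilon_{ij}>0$ on the support of $Y$. In these parameters, $F$ is a polynomial $P_0$ of degree at most $2b+4$. The parameters of the iterates are bounded. By the chain rule, the gradient of $P_0$ along the constraint manifold is $O(\|G_k\|)$.

Introduce

$$P=P_0+\langle M_1,U^TU-I\rangle+\langle M_2,V^TV-I\rangle.$$

Bounded choices of the $r\times r$ matrices $M_1,M_2$ cancel the normal component of $\nabla P_0$. We obtain bounded points $w_k$ with $P(w_k)=F(x_k)$ and $\|\nabla P(w_k)\|=O(\|G_k\|)$. The number of variables is $2nr+r+s+2r^2\le5nr+s$.

The polynomial $P$ equals $F_\infty$ at every cluster point. By (19) and compactness, (16) holds eventually on this group with $R=(6b+9)^{5nr+s+1}$. There are finitely many groups, so Proposition 3 gives convergence.

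A nonzero proximal value $u$ for $\lambda u^p$ satisfies the second-order condition $\mu\ge\lambda p(1-p)u^{p-2}$, and likewise for $g$. Nonzero singular values of $X_k$ and nonzero entries of $Y_k$ are thus bounded away from zero. The rank and sign pattern eventually equal those of the limit, and a second application of Proposition 3 gives the stated rate.

*Part 2.* Let $(X_*,Y_*)$ minimize the convex function $F$, and put $\Gamma=-\gamma P_\Omega(X_*+Y_*-D)$. Then

$$F(X,Y)-\min F=\tfrac\gamma2\|P_\Omega(X+Y-X_*-Y_*)\|^2+\big[\lambda\|X\|_*-\langle\Gamma,X\rangle\big]+\big[\|Y\|_1-\langle\Gamma,Y\rangle\big],$$

and all three terms are nonnegative. Let $(X,Y)$ range over a bounded set, and denote the left side by $\varepsilon^2\le1$.

In singular vector bases, $\Gamma=\lambda\operatorname{diag}(I_{n'},\Gamma')$ with $0\preceq\Gamma'\prec I$ and $n'\le n$. Apply (5) to $X$ in these bases, and let $C'$ consist of the last $n-n'$ rows of $C$. The first bracket is at least $\lambda\|\Delta\|^2+\lambda\langle I-\Gamma',C'C'^T\rangle$. Thus $X$ is within $O(\varepsilon)$ of $\operatorname{diag}(S,0)$ for some $S\succeq0$ of size $n'$.

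For $X=\operatorname{diag}(S,0)$ with $S$ symmetric, the vanishing of the other two terms defines a polyhedron $\mathcal P$ of pairs $(S,Y)$. The minimizers correspond to $\mathcal P\cap\{S\succeq0\}$. By Hoffman's theorem [16], the distance to a nonempty polyhedron is at most a constant times the violation of its inequalities. Our pair is therefore within $O(\varepsilon)$ of $\mathcal P$.

Following Sturm [10], we show by induction on $n'$ that it is within $O(\varepsilon^{2^{-n'}})$ of the intersection. The case $n'=0$ is trivial. If $\mathcal P$ contains a point with $S\succ0$, mix the nearest point of $\mathcal P$ with this point, using weight $O(\varepsilon)$.

Otherwise, separation gives a nonzero $W\succeq0$ with $\langle W,S\rangle\le0$ on $\mathcal P$. Our matrix has $\langle W,S\rangle=O(\varepsilon)$, so it is within $O(\sqrt\varepsilon)$ of the smaller semidefinite cone $\{S\succeq0:WS=0\}$. By Hoffman's theorem, the resulting pair is within $O(\sqrt\varepsilon)$ of $\mathcal P\cap\{WS=0\}$. The induction hypothesis now applies.

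We have shown that $\operatorname{dist}(x,\arg\min F)=O((F(x)-\min F)^{2^{-n-1}})$. Convexity gives $F(x_k)-\min F\le\|G_k\|\operatorname{dist}(x_k,\arg\min F)$. Hence $F_\infty=\min F$, and (16) holds with $R=2^{n+1}$. ∎

*Remark 3:* Fix a rational $p\in(0,1)$, $\lambda\in(0,1)$, and $\mu>4\gamma$. For $n\ge6$ and $3\le r\le n$, the two theorems show that the worst rate, over sizes at most $n$ and limits with rank at most $r$ and $Y=0$, is $k^{-2^{-\Theta(nr)}}$. Since $s\le n^2$, the worst rate over all runs is $k^{-2^{-\Theta(n^2)}}$. The constants in these exponents depend only on $p$.

## IV. Explicit Examples

Take $p=\lambda=1/2$ and $\mu=\gamma=10^6$, all of which are among the values used in [1]. Choose $\sigma=1$, so that $\beta=1/4$. Inequality (3) holds with $\kappa=1/2$: it is clear for $u<0$, and for $u=w^2$ with $w\ge0$ it reduces to $w(w-1)^2(w+2)\ge0$.

1) *A $6\times6$ instance.* Part 1 of Lemma 3 with $J=1$ gives

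$$D=\begin{pmatrix}
d&0&0&*&*&*\\
0&d&0&*&*&*\\
0&0&d&*&*&*\\
\frac12&*&*&d&0&0\\
*&*&*&0&d&0\\
0&0&\frac12&0&0&d
\end{pmatrix},\qquad d=\frac12+\frac1{4\gamma},$$

where stars mark unobserved entries. There are exactly two global minimizers, given by $O_1=\operatorname{diag}(1,\pm1,1)$. Almost every run starting near either fixed point has error of order $k^{-1/2}$. The linear convergence known for the vector penalty thus fails already at this size.

2) *Larger instances of rank three.* For $J=9$, the size is 30 and the error has order $k^{-1/1022}$. For $J=132$, the size is 399, just below that of the synthetic completion tests in [1], and the error has order $k^{-1/(2^{133}-2)}$. Condition (11) holds in both cases.

These rates follow from Lemma 5 and are not numerical estimates.

## V. Conclusion

We have determined how far the finite-length theorem of [1] can be strengthened for its coercive completion model. For rational $p<1$, $\lambda<1$, and $\mu>4\gamma$, a power rate always holds, but its worst exponent is $2^{-\Theta(n^2)}$. For outlier-free limits of rank at most $r$, with $3\le r\le n$, it is $2^{-\Theta(nr)}$. The slow runs converge to isolated global minimizers whose nonzero singular values are all equal. For the convex model, the exponent is at least $2^{-n-1}$.

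The lower bound is asymptotic and uses specially designed masks and data. It concerns initial states near a minimizer, and it makes no claim about the particular initialization of [1]. Ranks one and two, the upper bound for irrational $p$, and the linearized updates are not settled here.
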